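\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Necessary conditions for contraction of Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An Ising model is contracting if some single-site Markov chain that preserves it contracts the Hamming distance. This hypothesis, under which Gheissari, Lubetzky and Peres (2017) studied concentration of polynomials, follows from Dobrushin's condition but leaves the choice of the chain free. We ask how far that freedom reaches, allowing non-local update rules and arbitrarily weak contraction. On the two-dimensional torus, no chain contracts once $\beta\geq 0.412$, whereas $\beta_c\approx0.441$. In every dimension $d\geq2$, reversible chains stop contracting strictly before $\beta_c$, because their contraction forces a Poincar\'e inequality whose constant does not depend on the rate. On regular graphs of large degree, Dobrushin's condition is asymptotically necessary. On irregular graphs, by contrast, irreversible chains can contract far beyond the range of all reversible ones.
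\end{abstract}

\maketitle

\section{Introduction}

Contraction of a Markov chain is a standard route to concentration for its stationary measure (see, e.g.,~\cite{Luczak,Ollivier}), and the Ising model is a basic example. For symmetric couplings $\{J_{ij}\}_{1\leq i,j\leq N}$ with $J_{ii}=0$, it is the measure on $\Omega_N=\{\pm1\}^N$ given by
\[
\pi(\sigma)=\mathcal Z^{-1}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big)\,.
\]
Its graph has an edge $i\sim j$ whenever $J_{ij}\neq0$. Write $\sigma^i$ for $\sigma$ with its $i$-th spin flipped, and call a transition kernel $P$ \emph{single-site} if it changes at most one spin per step. Gheissari, Lubetzky and Peres~\cite{GLP} expressed high temperature through the following notion, in which $W_1$ is the Wasserstein distance for the Hamming metric.

\begin{definition*}
For $\theta<1$, the model $\pi$ is \emph{$\theta$-contracting} if some single-site kernel $P$ with $\pi P=\pi$ satisfies
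\[
W_1\big(P(\sigma,\cdot),P(\sigma^i,\cdot)\big)\leq\theta\qquad\mbox{for all $\sigma$ and $i$}\,.
\]
We call $\pi$ \emph{contracting} if this holds for some $\theta<1$, however close to $1$, and \emph{reversibly contracting} if $P$ can moreover be taken reversible.
\end{definition*}

Under Dobrushin's condition,
\begin{equation}\label{eq:dobrushin}
\max_i\sum_j|J_{ij}|<1\,,
\end{equation}
heat-bath Glauber dynamics will do, and the sharper polynomial inequalities of~\cite{AKPS,GSS} were derived under a uniform version of~\eqref{eq:dobrushin}. The definition, though, allows much more. A single-site kernel has $N2^N$ parameters, subject to only $2^N$ stationarity equations, and the probability of a flip may depend on the entire configuration. Which Ising models, then, are contracting? In particular, can a well-chosen chain contract throughout the high-temperature phase?

It can on the cycle and in the Curie--Weiss model, where heat-bath dynamics already does so. On $\Z^d$ there is no obvious obstruction: for every $\beta<\beta_c$, Glauber dynamics has a spectral gap of order $1/N$~\cite{MO}, and strong spatial mixing holds~\cite{DSS}, so that updates of large \emph{blocks} do contract~\cite{DSVW}.

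Previous work on contraction, also known as positive Ollivier curvature, has concentrated on sufficient conditions and on consequences. Criteria for given flip rates are found in~\cite{BD,Liggett,Ollivier,Salez}. Blanca \emph{et al.}~\cite{Blanca} and Liu~\cite{Liu} showed that contraction of a local chain, under all pinnings, yields optimal mixing of Glauber dynamics on graphs of bounded degree, with constants that blow up as $N(1-\theta)\to0$. When no rate of contraction is assumed, polynomial mixing bounds were obtained in~\cite{BoD,MS}. Limits of coupling for a specified chain were established in~\cite{KR}, and optimization of the spectral gap over chains was studied in~\cite{Roch}. We are not aware of an earlier result excluding all contracting chains for a lattice model at high temperature. Our first theorem does this in two dimensions.

\begin{maintheorem}\label{thm:square}
Let $n\geq7$, and let $\pi$ be an Ising model on the torus $(\Z/n\Z)^2$ with nearest-neighbor couplings $J_{ij}=\pm\beta$ of arbitrary signs. If
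\[
\beta\geq\beta_0:=\frac14\log\frac{5+\sqrt{29}}2=0.4118\ldots\,,
\]
then $\pi$ is not contracting.
\end{maintheorem}

For comparison, the ferromagnet is critical at $\beta_c=\frac14\log(3+2\sqrt2)=0.4406\ldots$, and heat-bath dynamics contracts for $\beta<\frac14\log3=0.2746\ldots$.

For reversible chains, the separation from $\beta_c$ has a general cause: on a graph of bounded degree, contraction at any rate already implies a uniform spectral gap.

\begin{maintheorem}\label{thm:gap}
For every $\Delta,K\geq1$ there exists $C(\Delta,K)$ with the following property. Let $\pi$ be a ferromagnetic Ising model on a triangle-free graph of maximum degree at most $\Delta$, with $J_{ij}\in[1/K,K]$ on every edge. If $\pi$ is reversibly contracting, then
\begin{equation}\label{eq:poincare}
\var_\pi(f)\leq C\sum_i\E_\pi\big[(f(\sigma)-f(\sigma^i))^2\big]\qquad\mbox{for all $f:\Omega_N\to\R$}\,.
\end{equation}
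Consequently, for every $d\geq2$ there exists $\beta_*(d)<\beta_c(d)$ such that, for every $\beta\geq\beta_*(d)$, the nearest-neighbor ferromagnet on $\{1,\ldots,n\}^d$ or on $(\Z/n\Z)^d$ is not reversibly contracting once $n$ is large.
\end{maintheorem}

When the degrees are large and equal, no chain improves on~\eqref{eq:dobrushin} to leading order, whatever the signs and the geometry.

\begin{maintheorem}\label{thm:dense}
There are absolute constants $C,\Delta_0$ such that, if an Ising model with couplings $\pm\beta$ on a graph of minimum degree $\Delta\geq\Delta_0$ is contracting, then
\[
\beta\Delta\leq1+C\Delta^{-1/3}\,.
\]
\end{maintheorem}

For instance, the Sherrington--Kirkpatrick model with couplings $\pm\beta/\sqrt N$ is not contracting for any fixed $\beta>0$ and large $N$, although for small $\beta$ it satisfies~\eqref{eq:poincare} with high probability~\cite{BB,EKZ}.

On irregular graphs, it is known that~\eqref{eq:dobrushin} can be relaxed to $\varrho(|J|)<1$, where $\varrho(|J|)$ is the spectral radius of $(|J_{ij}|)$ (cf.~\cite{Hayes}). Proposition~\ref{prop:spectral} gives a converse for reversible chains and weak couplings. Irreversible chains are not subject to it.

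\begin{maintheorem}\label{thm:irreversible}
There exists $\alpha>0$ and, for infinitely many $N$, an Ising model on $N$ spins with $\varrho(|J|)\geq\alpha N^{1/6}$ that is $(1-\frac\alpha N)$-contracting but not reversibly contracting.
\end{maintheorem}

\begin{remark}
In the setting of Theorem~\ref{thm:gap}, the bounds of~\cite{GLP} hold with constants that do not depend on $\theta$. Let $f=\sum a_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}$ have coefficients in $[-1,1]$, and let $M=\sum_i\sigma_i$. Positivity of correlations, used as in~\cite[Lemma~3.1]{GLP}, and Newman's Gaussian inequality~\cite{Newman} give
\[
\E_\pi[f^{2k}]\leq\E_\pi[M^{2kp}]\leq\big(2kp\var_\pi(M)\big)^{kp}\qquad\mbox{for all $k\geq1$}\,.
\]
As $\var_\pi(M)\leq4CN$, the variable $N^{-p/2}f$ has tails $O(\exp(-cr^{2/p}))$, with constants depending only on $\Delta,K,p$. Some assumption on the graph is needed here: the Curie--Weiss model with $J_{ij}=1/N$ satisfies~\eqref{eq:dobrushin}, yet has $\var_\pi(M)\asymp N^{3/2}$.
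\end{remark}

\begin{remark}
We do not determine the exact threshold for contraction on $\Z^2$. For irreversible chains in dimensions $d\geq3$, we do not know whether contraction stops strictly before $\beta_c$; the only bound proved here for them is Theorem~\ref{thm:dense}, for large $d$.
\end{remark}

\section{Contraction on the square lattice}

We begin with Theorem~\ref{thm:square}, for which an explicit certificate can be written down. Throughout the paper, let
\[
h_i=\sum_jJ_{ij}\sigma_j\,,\qquad t_i=\tanh h_i\,,\qquad\partial_if(\sigma)=\tfrac12\sigma_i\big(f(\sigma)-f(\sigma^i)\big)\,,
\]
none of which depends on $\sigma_i$. Let $\E_0$ denote expectation under the \emph{uniform} measure on $\Omega_N$. If $\phi$ does not depend on $\sigma_i$, then
\begin{equation}\label{eq:parts}
\E_0[\sigma_i\phi f]=\E_0[\phi\,\partial_if]\,.
\end{equation}
Given flip rates $c_i:\Omega_N\to[0,\infty)$, set $a_i(\sigma)=c_i(\sigma)+c_i(\sigma^i)$. The usual path coupling computation (cf.~\cite{BD} and~\cite[Theorem~4.7]{Salez}) reduces contraction to the following.

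\begin{lemma}\label{lem:rates}
If $P$ is a contracting single-site kernel with stationary measure $\pi$, then $c_i(\sigma)=P(\sigma,\sigma^i)$ satisfies, for all $\sigma$ and $i$,
\begin{gather}
\sum_j\big[\pi(\sigma^j)c_j(\sigma^j)-\pi(\sigma)c_j(\sigma)\big]=0\,,\label{eq:stationary}\\
a_i-2\sum_{j\neq i}|\partial_ic_j|>0\,.\label{eq:contract}
\end{gather}
Conversely, if non-negative rates satisfy~\eqref{eq:stationary} and $\sum_jc_j\leq R$, and the left-hand side of~\eqref{eq:contract} is always at least $\kappa>0$, then $\pi$ is $(1-\frac\kappa{2R})$-contracting.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:stationary} is stationarity. In any coupling of $P(\sigma,\cdot)$ and $P(\sigma^i,\cdot)$, site $i$ disagrees with probability at least $1-a_i$, and site $j\neq i$ with probability at least $|c_j(\sigma)-c_j(\sigma^i)|=2|\partial_ic_j|$. This gives~\eqref{eq:contract}.

For the converse, take $P(\sigma,\sigma^j)=c_j(\sigma)/2R$. Flip each $j\neq i$ in both copies with the largest possible probability, and let all remaining flips occur on disjoint events. This is possible since each copy moves with probability at most $\frac12$, and it attains all of the above lower bounds.
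\end{proof}

Divide~\eqref{eq:stationary} by $\pi(\sigma)$, use $\pi(\sigma^j)/\pi(\sigma)=e^{-2\sigma_jh_j}$, and apply $\E_0$. The result is $\sum_j\E_0[c_j(e^{2\sigma_jh_j}-1)]=0$. Since $(e^{sx}-1)/s$ is non-decreasing in $s>0$ for every real $x$,
\begin{equation}\label{eq:averaged}
\sum_j\E_0\big[c_j\,(e^{2s\sigma_jh_j}-1)\big]\leq0\qquad\mbox{for all $0<s\leq1$}\,.
\end{equation}
This is the only consequence of stationarity used for Theorems~\ref{thm:square} and~\ref{thm:dense}.

On the torus, write $J_{ij}=\beta\epsilon_{ij}$ and $S_i=\sum_{k\sim i}\epsilon_{ik}\sigma_k$. We will average~\eqref{eq:contract} against the weights
\[
\omega_i=\omega(S_i)\,,\qquad\mbox{where}\qquad\omega(0)=1\,,\quad\omega(\pm2)=6\,,\quad\omega(\pm4)=9\,.
\]
Let $q=e^{4\beta_0}$, so that $q^2=5q+1$, and let $\lambda=15/(q-1)$.

\begin{lemma}\label{lem:certificate}
For every site $j$ there are functions $(\phi_i)_{i\neq j}$ on $\Omega_N$ such that $\phi_i$ does not depend on $\sigma_i$, $|\phi_i|\leq\omega_i$, and
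\begin{equation}\label{eq:certificate}
\sum_{i\neq j}\sigma_i\phi_i\geq\omega_j-\lambda\big(q^{\sigma_jS_j/2}-1\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $D_r$ be the set of sites at distance $r$ from $j$. We define $\phi$ on $D_1$, $D_2$ and $D_3$ in turn, each layer canceling the error left by the previous one, and set it to zero elsewhere. As $n\geq7$, these layers have $4$, $8$ and $12$ sites, as they do in $\Z^2$.

\emph{First layer.} For $i\in D_1$ let $\xi_i=-\epsilon_{ij}\sigma_i\sigma_j$, and let $X=\sum_i\xi_i=-\sigma_jS_j$. Put
\[
\gamma(-3)=\gamma(-1)=\tfrac92\,,\qquad\gamma(1)=4\,,\qquad\gamma(3)=6-15/q\,,
\]
all of which lie in $[0,\frac92]$. The sum $T=\sum_{i\in D_1}\xi_i\,\gamma(X-\xi_i)$ and the right-hand side of~\eqref{eq:certificate} are the following functions of $X$:
\[
\begin{array}{c|ccccc}
X&-4&-2&0&2&4\\ \hline
T&-18&-9&1&6+15/q&24-60/q\\
\mbox{right-hand side}&-6-15q&-9&1&6+15/q&9+15(q+1)/q^2
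\end{array}
\]
The two entries of the last column agree because $q^2=5q+1$. It therefore suffices to achieve $\sum_i\sigma_i\phi_i=T$. We can write $T=\frac92\sum_{i\in D_1}\sigma_iu_i$, where $|u_i|\leq1$ and $u_i$ depends only on the spins in $\{j\}\cup D_1\setminus\{i\}$. Set $\phi_i=u_i\omega_i$ for $i\in D_1$. What is left to represent is
\[
T'=\sum_{i\in D_1}\sigma_iu_i\big(\tfrac92-\omega_i\big)\,.
\]

\emph{Second layer.} Fix $i\in D_1$. For its three neighbors $k\in D_2$, let $\zeta_k=\epsilon_{ij}\epsilon_{ik}\sigma_j\sigma_k$, and let $Z=\sum_k\zeta_k$, so that $\omega_i=\omega(1+Z)$. With $\gamma'(2)=\gamma'(0)=\frac32$ and $\gamma'(-2)=-\frac12$,
\[
\omega_i-\tfrac92=\sum_k\zeta_k\,\gamma'(Z-\zeta_k)\,,
\]
since both sides equal $\frac92,\frac32,-\frac72,\frac32$ at $Z=3,1,-1,-3$, respectively. Hence
\[
T'=\sum_{k\in D_2}\sigma_kv_k\,,
\]
where $v_k$ depends only on the spins in $\{j\}\cup D_1\cup D_2\setminus\{k\}$. The four \emph{axial} sites of $D_2$ have one neighbor in $D_1$, and for them $|v_k|\leq\frac32$. The four \emph{diagonal} sites have two, and for them $|v_k|\leq3$. Thus the bound $|v_k|\leq\omega_k$ can only fail where $S_k=0$.

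\emph{Third layer.} For diagonal $k$, let $E_k$ consist of its two neighbors in $D_3$. For axial $k$, let $E_k$ consist of the next site along the axis. These sets are disjoint. For $l\in E_k$ write $\eta_l=\epsilon_{kl}\sigma_l$, let $S_k'=S_k-\sum_{l\in E_k}\eta_l$, and define
\[
V_k=\begin{cases}1+\frac13\sgn(S_k')\sum_{l\in E_k}\eta_l&\mbox{if }S'_k\neq0\,,\\[2pt]
1+\frac23\prod_{l\in E_k}\eta_l&\mbox{if }S_k'=0\,.\end{cases}
\]
The second case occurs only for diagonal $k$. Always $0<V_k\leq\frac53$, and when $S_k=0$ we have $V_k=\frac23$ for axial $k$ and $V_k=\frac13$ for diagonal $k$. It follows that $|v_kV_k|\leq\omega_k$. Moreover, splitting the product in the second case equally between its two sites,
\[
V_k=1+\sum_{l\in E_k}\sigma_lr_l\,,
\]
where $|r_l|=\frac13$ and $r_l$ does not depend on $\sigma_l$. Set $\phi_k=v_kV_k$, and $\phi_l=-\sigma_kv_kr_l$ for $l\in E_k$. None of these functions depends on the spin at its own site, $|\phi_l|\leq1\leq\omega_l$, and
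\[
\sigma_k\phi_k+\sum_{l\in E_k}\sigma_l\phi_l=\sigma_kv_k\,.
\]
Summing over $k\in D_2$ gives $T'$, as required.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:square}}}]
Suppose that $\pi$ is contracting. Multiply~\eqref{eq:certificate} by $c_j$, apply $\E_0$ and sum over $j$. By~\eqref{eq:parts} and then~\eqref{eq:contract},
\begin{align*}
\sum_j\E_0[\omega_jc_j]-\lambda\sum_j\E_0\big[c_j(q^{\sigma_jS_j/2}-1)\big]&\leq\sum_i\E_0\Big[\omega_i\sum_{j\neq i}|\partial_ic_j|\Big]\\
&<\frac12\sum_i\E_0[\omega_ia_i]=\sum_i\E_0[\omega_ic_i]\,,
\end{align*}
where the equality holds as $\omega_i$ does not depend on $\sigma_i$. Since $q^{\sigma_jS_j/2}=e^{2s\sigma_jh_j}$ for $s=\beta_0/\beta\leq1$, this contradicts~\eqref{eq:averaged}.
\end{proof}

\section{Contraction for ferromagnets of bounded degree}

Throughout this section $\pi$ is as in Theorem~\ref{thm:gap}, and $c,C>0$ are constants depending only on $\Delta$ and $K$, unless indicated otherwise. Let $B_r(i)$ be the ball of radius $r$ about $i$ in the graph. Reversibility means that
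\begin{equation}\label{eq:reversible}
c_j=\tfrac12a_j(1-\sigma_jt_j)\,,
\end{equation}
so the chain is determined by its speeds $a_j$, which are positive by~\eqref{eq:contract}. We will study the expected decrease of the magnetization in one step,
\[
F=2\sum_j\sigma_jc_j=\sum_jF_j\,,\qquad F_j=a_j(\sigma_j-t_j)\,.
\]
Conditioning on the spins off $j$ shows that, for every function $g$,
\begin{equation}\label{eq:drift}
\E_\pi[Fg]=\sum_j\E_\pi\big[a_j(1-t_j^2)\,\partial_jg\big]\,.
\end{equation}
By~\eqref{eq:contract}, the function $F$ is increasing, and indeed
\begin{equation}\label{eq:slope}
\partial_kF=a_k+2\sum_{l\neq k}\sigma_l\partial_kc_l\geq4\sum_{l\neq k}(\sigma_l\partial_kc_l)_+\geq c\sum_{l\notin B_1(k)}(\sigma_l\partial_ka_l)_+\,,
\end{equation}
where we used that $2\partial_kc_l=(1-\sigma_lt_l)\partial_ka_l$ for $l\notin B_1(k)$.

The main step is to show that the slope of $F$ cannot be small compared with the speed of the chain. Call a non-negative measure $w$ on $\Omega_N$ \emph{$L$-regular} if $w(\sigma^k)\leq Lw(\sigma)$ for all $\sigma$ and $k$, and write $w[f]=\sum_\sigma w(\sigma)f(\sigma)$.

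\begin{lemma}\label{lem:rigidity}
For every $L\geq1$ there exists $C(\Delta,K,L)$ such that, for every $L$-regular $w$ and every vertex $j$ of degree at least $3$,
\[
w[a_j]\leq C\sum_{k\in B_3(j)}w[\partial_kF]\,.
\]
\end{lemma}

\begin{proof}
Fix a neighbor $i$ of $j$ and let $B=B_2(i)\subset B_3(j)$. Write $f\approx g$ if
\[
w\big[|f-g|\big]\leq C(\Delta,K,L)\sum_{k\in B}w[\partial_kF]\,.
\]
The relation $f\approx0$ is preserved under multiplication by bounded functions. By regularity, it is also preserved when spins in $B$ are flipped, set to given values, or averaged uniformly, and hence under $\partial_k$ for $k\in B$. We will use a bounded number of these operations.

Since $\partial_ka_l$ does not depend on $\sigma_l$, regularity gives $w[|\partial_ka_l|]\leq(1+L)\,w[(\sigma_l\partial_ka_l)_+]$. Also, $|\partial_kF_l|\leq2|\partial_ka_l|$ for $l\notin B_1(k)$. Thus, by~\eqref{eq:slope}, for every $k\in B$,
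\begin{equation}\label{eq:far}
\partial_kF\approx0\,,\qquad\sum_{l\notin B_1(k)}|\partial_ka_l|\approx0\,,\qquad\sum_{l\notin B_1(k)}|\partial_kF_l|\approx0\,.
\end{equation}

We claim that
\begin{equation}\label{eq:affine}
\partial_k\partial_{k'}a_l\approx0\qquad\mbox{for all $l\in B_1(i)$ and distinct $k,k'\in B$}\,.
\end{equation}
If $k$ or $k'$ is not a neighbor of $l$, this follows from~\eqref{eq:far} or from $\partial_la_l=0$. If both are neighbors of $l$, then $B_1(l)\cap B_1(k)\cap B_1(k')=\{l\}$, as there are no triangles. So every term of $F$ other than $F_l$ is covered by the last relation in~\eqref{eq:far} in one of the directions $l,k,k'$, and
\[
\partial_k\partial_{k'}a_l=\partial_l\partial_k\partial_{k'}F_l\approx\partial_l\partial_k\partial_{k'}F\approx0\,.
\]

Let $\bar a_l\geq0$ be the uniform average of $a_l$ over the spins in $B$, and split functions into even and odd parts under the simultaneous flip of all the spins in $B$. For $l\in B_1(i)$, expand $a_l$ as a multilinear polynomial in these spins. By~\eqref{eq:affine}, each coefficient of degree two or more is $\approx0$, so the even part of $a_l$ is $\approx\bar a_l$. The function $\sigma_l-t_l$ is odd, since $B_1(l)\subset B$, and $\partial_i$ reverses parity. By~\eqref{eq:far} we have $\partial_i\sum_{l\in B_1(i)}F_l\approx0$, and taking the even part of this relation yields
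\begin{equation}\label{eq:balance}
\bar a_i-\sum_{l\sim i}\bar a_l\,\partial_it_l\approx0\,.
\end{equation}
Here
\[
\partial_it_l=\frac{\sinh2J_{il}}{\cosh2J_{il}+\cosh2u_l}\,,\qquad\mbox{where}\quad u_l=\sum_{p\neq i}J_{lp}\sigma_p\,.
\]
Choose a neighbor $k\neq i$ of $j$. Evaluate~\eqref{eq:balance} first with all the spins in $B$ set to $+1$, and then with the spin at $k$ changed to $-1$. This change does not affect the functions $\bar a_l$, and since the couplings are positive it does not increase any $|u_l|$. As $j$ has a third neighbor, it decreases $|u_j|$ by at least $2/K$. The two evaluations therefore differ by at least $c\,\bar a_j$, so $\bar a_j\approx0$. Finally, $0\leq a_j\leq2^{|B|}\bar a_j$.
\end{proof}

We also need a quantitative form of the FKG inequality. For the FKG and Griffiths inequalities, see~\cite[\S3.6]{FV}.

\begin{lemma}\label{lem:fkg}
Let $\nu$ be obtained from $\pi$ by adding external fields in $[-H,H]$. There exists $c(\Delta,K,H)>0$ such that, for every increasing $f$ and every vertex $j$,
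\[
\cov_\nu(f,\sigma_j)\geq c\sum_{k\in B_3(j)}\E_\nu[\partial_kf]\,.
\]
\end{lemma}

\begin{proof}
It suffices to treat a single $k$. Let $\Gamma$ be a shortest path from $j$ to $k$. The conditional means of $f$ and $\sigma_j$ given $\sigma_{\Gamma^c}$ are increasing, so by FKG,
\[
\cov_\nu(f,\sigma_j)\geq\E_\nu\big[\cov_\nu(f,\sigma_j\mid\sigma_{\Gamma^c})\big]\,.
\]
Given $\sigma_{\Gamma^c}$, the spins along $\Gamma$ form a Markov chain of at most three steps. Both values of $\sigma_j$ have probability at least $c$, and changing a spin from $-1$ to $+1$ raises the probability that the next one is $+1$ by at least $c$. Under the monotone coupling, the chains started from $\sigma_j=\pm1$ thus disagree on all of $\Gamma$ with probability at least $c^3$. So the conditional covariance is at least a constant times $f(+_\Gamma,\sigma_{\Gamma^c})-f(-_\Gamma,\sigma_{\Gamma^c})$, which is at least $2\partial_kf(\sigma)$ for every value of $\sigma_\Gamma$.
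\end{proof}

We would like to apply~\eqref{eq:drift} to the slowest mode $g$ of Glauber dynamics, and Lemma~\ref{lem:rigidity} to the measures $\pi\,\partial_jg$. To make these measures regular, we use the slowest mode of a noisy copy of the spins. Splitting a variance by conditioning on a noisy observation is a familiar device; see~\cite{BB,CE}.

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:poincare}}}]
Let $U$ be the set of vertices of degree at least $3$. Fix $H>\Delta K$ such that $\Delta K\cosh^{-2}(H-\Delta K)\leq\frac12$, and let $\rho=\tanh H$. Consider $(\sigma,\tau)\in\Omega_N\times\{\pm1\}^U$ with law
\[
\P(\sigma,\tau)=\pi(\sigma)\prod_{j\in U}\frac{1+\rho\,\sigma_j\tau_j}2\,,
\]
which is again a ferromagnetic Ising model.

\emph{Step 1: the law given $\tau$.} This is $\pi$ with the fields $H\tau_j$ added on $U$. The Dobrushin influence of $i$ on $j$ is the largest total variation change in the conditional law of $\sigma_j$ caused by flipping $\sigma_i$. The influences on a site of $U$ sum to at most $\frac12$, by the choice of $H$. A site outside $U$ has no field and at most two couplings $J\geq J'\geq0$. The influences on it are $\frac12[\tanh(J+J')\pm\tanh(J-J')]$, whose sum is at most $\tanh2K$. Wu~\cite{Wu} proved that if the matrix of influences has spectral radius $r<1$, then the variance of a function is at most $(1-r)^{-1}$ times the sum of its expected single-site conditional variances. Hence, for all $f$ and $\tau$,
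\begin{equation}\label{eq:posterior}
\var(f\mid\tau)\leq C\sum_i\E\big[(\partial_if)^2\mid\tau\big]\,.
\end{equation}
This finishes the proof when $U=\emptyset$, so assume otherwise.

\emph{Step 2: the law of $\tau$.} Write $\tau_{-j}=(\tau_k)_{k\neq j}$, and let $\lambda_1$ be the smallest positive eigenvalue of the heat-bath operator
\[
\mathcal LG=\sum_{j\in U}\big(G-\E[G\mid\tau_{-j}]\big)=\sum_{j\in U}\big(\tau_j-\E[\tau_j\mid\tau_{-j}]\big)\,\partial_jG\,.
\]
We show that $\lambda_1\geq c$. As observed by Nacu~\cite{Nacu} for Glauber dynamics, $\lambda_1$ has an increasing eigenfunction $G$. Indeed, the increasing functions span all functions, so one of them, with mean zero, has a non-zero projection on the eigenspace. That projection is the limit of its rescaled iterates under $I-\mathcal L/(2|U|)$, an operator that preserves monotonicity by FKG.

Let $g(\sigma)=\E[G(\tau)\mid\sigma]$. Then $\partial_jg=\rho\,\E[\partial_jG\mid\sigma]\geq0$ for $j\in U$, and $\partial_jg=0$ otherwise. Flipping one spin of $\sigma$ changes $\P(\tau\mid\sigma)$ by a factor of at most $e^{2H}$, so the measures $w_j(\sigma)=\pi(\sigma)\,\partial_jg(\sigma)$ are $e^{2\Delta K+2H}$-regular. They are not all zero, as $G$ is not constant. By~\eqref{eq:drift},
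\begin{equation}\label{eq:upper}
0<\E_\pi[Fg]\leq\sum_{j\in U}w_j[a_j]\,.
\end{equation}
On the other hand, since $\E[\tau_j\mid\sigma,\tau_{-j}]=\rho\sigma_j$,
\[
\lambda_1\E_\pi[Fg]=\E\big[F(\sigma)\,\mathcal LG(\tau)\big]=\rho\sum_{j\in U}\E\big[\partial_jG\,\cov(F,\sigma_j\mid\tau_{-j})\big]\,.
\]
Apply Lemma~\ref{lem:fkg} to the law of $\sigma$ given $\tau_{-j}$, noting that $\partial_jG$ is a non-negative function of $\tau_{-j}$, and then apply Lemma~\ref{lem:rigidity}. This gives
\[
\lambda_1\E_\pi[Fg]\geq c\sum_{j\in U}\sum_{k\in B_3(j)}w_j[\partial_kF]\geq c'\sum_{j\in U}w_j[a_j]\,,
\]
and comparing with~\eqref{eq:upper} shows that $\lambda_1\geq c'$.

\emph{Step 3: combining the two.} Given $f$, let $\hat f(\tau)=\E[f\mid\tau]$ and $z_j=\cov(f,\sigma_j\mid\tau)$. Flipping $\tau_j$ tilts the conditional law of $\sigma$ by $\cosh2H-\tau_j\sigma_j\sinh2H$, so $|\partial_j\hat f|\leq e^{4H}|z_j|$. By Cauchy--Schwarz and~\eqref{eq:posterior} applied to $\sum_{j\in U}z_j\sigma_j$,
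\[
\sum_{j\in U}z_j^2=\cov\Big(f,\sum_{j\in U}z_j\sigma_j\Bigm|\tau\Big)\leq\Big(C\var(f\mid\tau)\sum_{j\in U}z_j^2\Big)^{1/2}\,,
\]
that is, $\sum_jz_j^2\leq C\var(f\mid\tau)$. Step 2 now implies that
\[
\var(\hat f)\leq\lambda_1^{-1}\sum_{j\in U}\E\big[(\partial_j\hat f)^2\big]\leq C\,\E[\var(f\mid\tau)]\,.
\]
Since $\var_\pi(f)=\var(\hat f)+\E[\var(f\mid\tau)]$, one more use of~\eqref{eq:posterior} yields~\eqref{eq:poincare}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:gap}}}]
It remains to treat boxes and tori, which are triangle-free for $n\geq4$. Let $\chi_n(\beta)=N^{-1}\var_\pi(\sum_i\sigma_i)$. By the Griffiths inequalities, $\liminf_n\chi_n(\beta)\geq\chi(\beta)$, the susceptibility of the free state on $\Z^d$. The latter is non-decreasing and tends to infinity as $\beta\uparrow\beta_c$~\cite{Simon}.

Fix $K$ with $[\beta_c/2,\beta_c]\subset[1/K,K]$, and choose $\beta_*\in(\beta_c/2,\beta_c)$ with $\chi(\beta_*)>4C(2d,K)$. For $\beta\in[\beta_*,\beta_c]$ and large $n$, the magnetization violates~\eqref{eq:poincare}. For $\beta>\beta_c$ we have $\chi_n(\beta)\to\infty$, and the same holds with $K$ enlarged to exceed $\beta$.
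\end{proof}

\begin{remark}
Strictness in~\eqref{eq:contract} was used only for the first inequality in~\eqref{eq:upper}. That inequality holds for any irreducible reversible chain: otherwise $a_j\partial_jg\equiv0$ for all $j$, and $g$ would be constant. So Theorem~\ref{thm:gap} extends to irreducible reversible chains with $\theta=1$, that is, with non-negative Ollivier curvature.
\end{remark}

\section{Contraction at large degrees}

When the degrees are large, constant weights can replace those of \S2.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:dense}}}]
Let $\beta'=\min\{\beta,2/\Delta\}$, $g_j=(\beta'/\beta)h_j$ and $A=\sum_j\E_0[c_j]$. Averaging~\eqref{eq:contract} gives
\begin{equation}\label{eq:budget}
\sum_j\sum_{i\neq j}\E_0|\partial_ic_j|<A\,,
\end{equation}
and in particular $A>0$. By~\eqref{eq:averaged}, \eqref{eq:parts} and~\eqref{eq:budget},
\[
\sum_j\E_0\big[c_j(e^{2\sigma_jg_j}-1-2\sigma_jg_j)\big]\leq-2\sum_j\E_0[c_j\sigma_jg_j]\leq2\beta'A\,.
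\]
Let $b=\Delta^{-1/3}$, and let $\psi(x)$ equal $x^2$ for $|x|\leq b$ and $2b|x|-b^2$ otherwise. This function is even, convex and $2b$-Lipschitz. Comparing second derivatives shows that $e^{2x}-1-2x\geq2e^{-2b}\psi(x)$, whence
\[
\sum_j\E_0[c_j\psi(g_j)]\leq e^{2b}\beta'A\,.
\]
Revealing the spins one at a time shows that the covariance of any $f,g$ under the uniform measure is at most $\sum_i\E_0|\partial_if|\,\|\partial_ig\|_\infty$ in absolute value. Here $|\partial_i\psi(g_j)|\leq2b\beta'$ and $\partial_j\psi(g_j)=0$, so by~\eqref{eq:budget} the covariances of $c_j$ and $\psi(g_j)$ sum to at least $-2b\beta'A$. Therefore
\[
\min_j\E_0[\psi(g_j)]\leq\beta'(e^{2b}+2b)\,.
\]
By Jensen's inequality, $\E_0[\psi(g_j)]$ does not increase if we keep only $\Delta$ of the terms of $g_j$. As $\psi(x)\geq x^2-x^4/b^2$,
\[
\E_0[\psi(g_j)]\geq\beta'^2\Delta-3\beta'^4\Delta^2/b^2\geq\beta'^2\Delta\big(1-12\Delta^{-1/3}\big)\,.
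\]
Thus $\beta'\Delta\leq1+O(\Delta^{-1/3})$. For large $\Delta$ this is less than $2$, so $\beta'=\beta$.
\end{proof}

For reversible chains one can also put weights on the vertices. If a positive vector $v$ satisfies $\sum_i|J_{ij}|v_i<v_j$ for all $j$, then the rates~\eqref{eq:reversible} with constant speeds $a_j=v_j$ satisfy~\eqref{eq:contract}. Such a vector exists exactly when $\varrho(|J|)<1$. The following is an approximate converse.

\begin{proposition}\label{prop:spectral}
Let $\pi$ be reversibly contracting, let $v_1,\ldots,v_N>0$, and set
\[
r=\min_j\sum_i|J_{ij}|\frac{v_i}{v_j}\,,\qquad\eta=\max_{i,j}|J_{ij}|\frac{v_j}{v_i}\,.
\]
Then $r(1-\sqrt\eta)\leq e^{5\eta}$.
\end{proposition}

\begin{proof}
Let $A=\sum_jv_j\E_0[a_j]$, and for $i\neq j$ let $M_{ij}=\max\{|\partial_ia_j|,|\partial_i(a_jt_j)|\}$. By~\eqref{eq:reversible}, $M_{ij}$ is the average of $2|\partial_ic_j|$ over $\sigma_j=\pm1$, so~\eqref{eq:contract} gives $\sum_{i\neq j}v_i\E_0[M_{ij}]\leq A$. Since $t_j^2\leq h_jt_j$, it follows from~\eqref{eq:parts} that
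\[
\sum_jv_j\E_0[a_jt_j^2]\leq\sum_{i\neq j}v_jJ_{ij}\,\E_0[\partial_i(a_jt_j)]\leq\eta A\,.
\]
By Cauchy--Schwarz, $\sum_jv_j\E_0[a_j|t_j|]\leq\sqrt\eta\,A$.

Next, with a bar now denoting the average over $\sigma_i$, we have $\partial_i(a_jt_j)=\bar a_j\partial_it_j+\bar t_j\partial_ia_j$, and so $M_{ij}\geq\bar a_j|\partial_it_j|/(1+|\bar t_j|)$. The factor multiplying $\bar a_j$ does not depend on $\sigma_i$, so under $\E_0$ we may replace $\bar a_j$ by $a_j$. By the symmetry of $J$ we have $|J_{ij}|\leq\eta$, which implies $|\partial_it_j|\geq e^{-4\eta}|J_{ij}|(1-t_j^2)$ and $1+|\bar t_j|\leq e^\eta(1+|t_j|)$. Altogether,
\[
A\geq e^{-5\eta}\sum_{i\neq j}v_i|J_{ij}|\,\E_0\big[a_j(1-|t_j|)\big]\geq e^{-5\eta}r(1-\sqrt\eta)A\,.\qedhere
\]
\end{proof}

\section{An irreversible contracting chain}

The model in Theorem~\ref{thm:irreversible} lives on an unbalanced complete bipartite graph. The larger side will evolve without looking at the smaller one, and the smaller side will carry the current that restores stationarity.

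\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:irreversible}}}]
Let $m$ be a large power of $4$, $n=m^{3/2}$ and $N=n+m$. Let $\beta=b/m$, where $b\in(0,1]$ is a small absolute constant to be fixed; the implicit constants below depend on neither $b$ nor $m$. Take $m$ columns of an $n\times n$ Hadamard matrix and multiply them by $\beta$, to get an $n\times m$ matrix $J$ with entries $\pm\beta$. Define
\[
\pi(x,y)\propto\exp(x^TJy)\,,\qquad x\in\{\pm1\}^n\,,\ y\in\{\pm1\}^m\,.
\]
Indices $i,l$ will refer to $x$, and $j,k$ to $y$. The vector $v$ equal to $1$ on the $x$-sites and to $m^{1/4}$ on the $y$-sites is a Perron vector for the absolute couplings, with eigenvalue $r=bm^{1/4}=bn^{1/6}$. It has $\eta=bm^{-3/4}$, so by Proposition~\ref{prop:spectral} the model is not reversibly contracting for large $m$.

\emph{The rates.} Let $h=J^Tx$, $t_j=\tanh h_j$ and $\ell=\log\cosh$. Then $\pi(x,y)=\mu(x)p_h(y)$, where
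\[
\mu(x)\propto\prod_j\cosh h_j\,,\qquad p_h(y)=\prod_j\frac{e^{h_jy_j}}{2\cosh h_j}\,.
\]
Flipping $x_i$ adds to $h$ the vector $\delta_i$ with entries $\delta_{ij}=-2x_iJ_{ij}$. For $s\in[0,1]$, put $\Lambda^s_{ij}=\ell(h_j+s\delta_{ij})-\ell(h_j)$. Let $x_i$ flip at rate
\[
c_i(x)=\sqrt{\mu(x^i)/\mu(x)}=\exp\Big(\frac12\sum_j\Lambda^1_{ij}\Big)\,.
\]
Next, define
\begin{gather*}
U_i^s=c_i\exp\Big(\sum_k(s\delta_{ik}y_k-\Lambda_{ik}^s)\Big)\,,\qquad Q_{ij}^s=\exp\big(-s\delta_{ij}y_j-\Lambda_{ij}^s\big)\,,\\
H_j=\int_0^1\sum_i\delta_{ij}\,U_i^s\,Q_{ij}^s\,ds\,,
\end{gather*}
and note that $H_j$ does not depend on $y_j$. Let $y_j$ flip at rate
\[
\tilde c_j(x,y)=(1-y_jt_j)\big(1+(y_jH_j)_+\big)\,.
\]

\emph{Stationarity.} We have $c_i\,p_{h+s\delta_i}(y)=U_i^s\,p_h(y)$ and $y_j-\tanh(h_j+s\delta_{ij})=(y_j-t_j)Q^s_{ij}$. As $\mu(x^i)c_i(x^i)=\mu(x)c_i(x)$, the net flow into $(x,y)$ through flips of $x$ equals
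\begin{align*}
\mu(x)\sum_ic_i\big[p_{h+\delta_i}(y)-p_h(y)\big]&=\mu(x)\sum_ic_i\int_0^1p_{h+s\delta_i}(y)\sum_j\delta_{ij}\big(y_j-\tanh(h_j+s\delta_{ij})\big)\,ds\\
&=\pi(x,y)\sum_j(y_j-t_j)H_j\,.
\end{align*}
Since $\pi(x,y)(1-y_jt_j)$ does not depend on $y_j$, the net flow out of $(x,y)$ through flips of $y_j$ equals
\[
\pi(x,y)(1-y_jt_j)\big[(y_jH_j)_+-(-y_jH_j)_+\big]=\pi(x,y)(y_j-t_j)H_j\,.
\]
Thus~\eqref{eq:stationary} holds.

\emph{Contraction.} The operator norm of $J$ is $\beta\sqrt n$, and $\beta n\sqrt m=bm$. By Cauchy--Schwarz, for all $u\in\R^n$ and $z\in\R^m$,
\begin{equation}\label{eq:hadamard}
\|J^Tu\|_1\leq bm\|u\|_\infty\,,\qquad\|Jz\|_1\leq bm\|z\|_\infty\,.
\end{equation}
Note also that $nm\beta^3\leq b^3$. As $|\Lambda_{ij}^s|\leq2\beta$, the logarithms of $c_i$ and $U_i^s$ are $O(1)$, and $Q_{ij}^s=1+O(\beta)$. Hence, by~\eqref{eq:hadamard},
\begin{equation}\label{eq:size}
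\sum_j|H_j|=O(bm+nm\beta^2)=O(bm)\,,
\end{equation}
and the total flip rate is $O(N)$. At every site, the two flip rates add up to at least $2$. It remains to bound the total change in the other rates when one spin is flipped; we denote such a change by $\nabla$.

Suppose that $y_k$ is flipped. This leaves the $c_i$, the $t_j$, and the $Q_{ij}^s$ with $j\neq k$ unchanged, while $\nabla U_i^s=O(\beta)$. For $j\neq k$ we thus have $\nabla(U_i^sQ_{ij}^s)=\nabla U_i^s+O(\beta^2)$, and by~\eqref{eq:hadamard},
\[
\sum_{j\neq k}|\nabla\tilde c_j|\leq2\sum_{j\neq k}|\nabla H_j|=O(bm\beta+nm\beta^3)=O(b^2)\,.
\]

Suppose that $x_l$ is flipped. For $i\neq l$, since $\ell''$ and $\ell'''$ are bounded,
\[
\nabla\Lambda_{ij}^s=s\,\delta_{ij}z_j+O(\beta^3)\,,\qquad\mbox{where}\quad z_j=\delta_{lj}\ell''(h_j)=O(\beta)\,.
\]
So $\nabla\log c_i=-x_i(Jz)_i+O(m\beta^3)$, and~\eqref{eq:hadamard} gives $\sum_{i\neq l}|\nabla c_i|=O(b^2)$. For $i\neq l$ we also get $\nabla U_i^s=O(m\beta^2)=O(\beta)$ and $\nabla Q_{ij}^s=O(\beta^2)$, so that again $\nabla(U_i^sQ_{ij}^s)=\nabla U_i^s+O(\beta^2)$. The term $i=l$ of $H_j$ is $O(\beta)$ both before and after the flip. Hence $\sum_j|\nabla H_j|=O(b^2+m\beta)=O(b)$. As $|\nabla t_j|\leq2\beta$, it follows from~\eqref{eq:size} that
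\[
\sum_j|\nabla\tilde c_j|\leq2\sum_j|\nabla H_j|+2\beta\sum_j(1+|H_j|)=O(b)\,.
\]

The left-hand side of~\eqref{eq:contract} is therefore at least $2-O(b)$ at every site. Fixing $b$ so that this is at least $1$, Lemma~\ref{lem:rates} shows that $\pi$ is $(1-\frac\alpha N)$-contracting for an absolute constant $\alpha>0$. Decreasing $\alpha$ if necessary, we also have $bn^{1/6}\geq\alpha N^{1/6}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKPS} R.~Adamczak, M.~Kotowski, B.~Polaczyk and M.~Strzelecki. A note on concentration for polynomials in the Ising model. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{BB} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.

\bibitem{Blanca} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v{S}tefankovi\v{c} and E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. arXiv:2103.07459.

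\bibitem{BoD} M.~Bordewich and M.~Dyer. Path coupling without contraction. \emph{J. Discrete Algorithms} 5, 2007.

\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{Proc. FOCS}, 1997.

\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{Proc. FOCS}, 2022.

\bibitem{DSS} J.~Ding, J.~Song and R.~Sun. A new correlation inequality for Ising models with external fields. arXiv:2107.09243.

\bibitem{DSVW} M.~Dyer, A.~Sinclair, E.~Vigoda and D.~Weitz. Mixing in time and space for lattice spin systems: a combinatorial view. \emph{Random Structures Algorithms} 24, 2004.

\bibitem{EKZ} R.~Eldan, F.~Koehler and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

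\bibitem{GLP} R.~Gheissari, E.~Lubetzky and Y.~Peres. Concentration inequalities for polynomials of contracting Ising models. \emph{Electron. Commun. Probab.} 23, 2018 (preprint, 2017).

\bibitem{GSS} F.~G\"otze, H.~Sambale and A.~Sinulis. Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{Hayes} T.~P.~Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In \emph{Proc. FOCS}, 2006.

\bibitem{KR} V.~S.~A.~Kumar and H.~Ramesh. Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures Algorithms} 18, 2001.

\bibitem{Liggett} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{Liu} K.~Liu. From coupling to spectral independence and blackbox comparison with the down-up walk. arXiv:2103.11609.

\bibitem{Luczak} M.~J.~Luczak. Concentration of measure and mixing for Markov chains. In \emph{Fifth Colloquium on Mathematics and Computer Science}, 2008.

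\bibitem{MO} F.~Martinelli and E.~Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case. \emph{Comm. Math. Phys.} 161, 1994.

\bibitem{MS} F.~M\"unch and J.~Salez. Mixing time and expansion of non-negatively curved Markov chains. \emph{J. \'Ec. polytech. Math.} 10, 2023.

\bibitem{Nacu} \c{S}.~Nacu. Glauber dynamics on the cycle is monotone. \emph{Probab. Theory Related Fields} 127, 2003.

\bibitem{Newman} C.~M.~Newman. Gaussian correlation inequalities for ferromagnets. \emph{Z. Wahrsch. Verw. Gebiete} 33, 1975.

\bibitem{Ollivier} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256, 2009.

\bibitem{Roch} S.~Roch. Bounding fastest mixing. \emph{Electron. Commun. Probab.} 10, 2005.

\bibitem{Salez} J.~Salez. Modern aspects of Markov chains: entropy, curvature and the cutoff phenomenon. arXiv:2508.21055.

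\bibitem{Simon} B.~Simon. Correlation inequalities and the decay of correlations in ferromagnets. \emph{Comm. Math. Phys.} 77, 1980.

\bibitem{Wu} L.~Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 2006.

\end{thebibliography}

\end{document}
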